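# SUBGAME PERFECT BIAS ε-EQUILIBRIA FOR FINITE COMPLETELY ERGODIC STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We carry bias optimality from Markov decision processes to stochastic games with any number of players. For a finite completely ergodic game with observed actions and for any $\varepsilon>0$, we construct a single strategy profile with the following property. After any history, no player can add more than $\varepsilon$ to his total (unnormalized) discounted reward, once the discount factor exceeds a threshold that depends on the history. A three-state example shows that $\varepsilon$ cannot be zero, that Markov and finite memory strategies do not suffice, and that the threshold cannot be uniform.

**Key Words:** stochastic games, sensitive discount optimality, bias optimality, subgame perfect equilibrium.

## 1. INTRODUCTION

Consider a stochastic game with a finite set $J$ of players, state space $S=\{1,\dots,N\}$ and finite action sets $A^i(s)$. At stage $t=0,1,\dots$ the players see the state $s_t$ and all earlier states and actions. They choose an action profile $a_t$ simultaneously and independently. Player $i$ receives $r^i(s_t,a_t)$, and the next state has law $p(\cdot|s_t,a_t)$. There is no public randomization.

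Let $\lambda\in(0,1)$ be the discount factor and put $\rho:=1-\lambda$. For a strategy profile $\sigma$ and a finite history $\omega$, the *expected discounted reward* and the *gain from deviation* are

$$v^i_\lambda(\sigma|\omega):=E\sum_{t\ge0}\lambda^t r^i(s_t,a_t),\qquad \Delta^i_\lambda(\sigma|\omega):=\sup_{\tau} v^i_\lambda(\tau,\sigma^{-i}|\omega)-v^i_\lambda(\sigma|\omega).$$

Time is counted from the end of $\omega$, and $\tau$ ranges over all strategies of player $i$. The rewards are not multiplied by $\rho$.

Let $X$ be the set of stationary profiles, with the maximum norm. A profile $x\in X$ has a transition matrix $P=P(x)$ and reward vectors $r^i(x)$. Its *ergodic projection* $P^*$ and *deviation matrix* $H=(I-P+P^*)^{-1}-P^*$ satisfy [13]

$$(I-P)H=I-P^*. \tag{1}$$

The discounted reward of $x$ is $g^i(x)/\rho+h^i(x)+O(\rho)$, where $g^i(x)=P^*r^i(x)$ is the *average reward* and $h^i(x)=Hr^i(x)$ is the *bias*. The sensitive criteria of Blackwell [3] and Veinott [20] take the following form for games.

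**Definition 1.1** *A profile $\sigma$ is an $n$-discount equilibrium, $n\ge-1$, if $\Delta^i_\lambda(\sigma|s)=o(\rho^n)$ as $\lambda\uparrow1$, for every player $i$ and initial state $s$.*

For $n=-1$ we speak of an *average equilibrium*, and for $n=0$ of a *bias equilibrium*.

**Definition 1.2** *A profile $\sigma$ is a bias $\varepsilon$-equilibrium if $\limsup_{\lambda\uparrow1}\Delta^i_\lambda(\sigma|s)\le\varepsilon$ for all $i$ and $s$. It is subgame perfect if this holds with every finite history in place of $s$.*

With one player, $n$-discount optimal policies exist for all $n$ [3, 20]. Avrachenkov and Altman [1] compute them in the completely ergodic case by nested linear programs, each of which optimizes over the actions left tied by the previous one. This step breaks down in a game, because a player who optimizes among his tied actions destroys the indifference of the others.

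The first level of the hierarchy survives: completely ergodic games have stationary average equilibria [8, 16]. A deviation from one of them gains a bounded amount, which need not be small. At the second level, the results known to us concern special classes. These are zero-sum games with perfect information (see [9]), games with additive or single-controller structure [12, 15], and repeated games [6]. Nowak [11, 12] studied sensitive equilibria of ergodic games and showed by examples that his results for additive games do not extend in general. For zero-sum games with average value zero and stationary optimal strategies, Thuijsman and Vrieze [19] outlined a proof, based on Mertens and Neyman [10], that the total reward value exists. Theirs is the closest result to ours, and the two-player zero-sum case should be credited to them, apart from subgame perfection. The folk theorem [7] needs a dimension condition and lets the strategies depend on $\lambda$. Existence results for non-ergodic games, such as [17, 21], concern the average reward only.

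We adopt the assumption of [1] and impose no condition on the rewards or on the number of players.

**Assumption 1.1** *The game is completely ergodic: $P(x)$ is irreducible for every $x\in X$.*

**Theorem 1.1** *Under Assumption 1.1 there is a subgame perfect bias $\varepsilon$-equilibrium for every $\varepsilon>0$. It can be chosen so that, after every history, its mixed actions are within $\varepsilon$ of those of one stationary average equilibrium.*

In normalized rewards the error is $\varepsilon(1-\lambda)$. The next theorem shows that the hierarchy ends here.

**Theorem 1.2** *There is a two-player zero-sum game with three states that satisfies Assumption 1.1 and has the following properties, for any $\varepsilon<1/4$.*

*(i) It has no $n$-discount equilibrium for any $n\ge0$.*

*(ii) It has no bias $\varepsilon$-equilibrium in Markov strategies.*

*(iii) There are no $\sigma$ and $\lambda_0<1$ with $\Delta^i_\lambda(\sigma|\omega)\le\varepsilon$ for all $i$, all $\omega$ and all $\lambda\in[\lambda_0,1)$.*

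In Section 2 we select an average equilibrium and a curve of profiles leading to it. Section 3 gives the algorithm that the players follow. Theorem 1.1 is proved in Section 4 and Theorem 1.2 in Section 5. Open questions are listed in Section 6.

## 2. THE AVERAGE EQUILIBRIUM

It is natural to try to play a stationary equilibrium and support it by threats. This can fail.

**Example 2.1** The states are $0,+,-$. In state $0$ two players choose $a,b\in\{-1,1\}$ and receive $(a+\frac12)(b-1)$ and $-ab$. The next state is the sign of $a$ with probability $3/4$, and the other sign otherwise. In state $\pm$ the rewards are $\frac12\pm2$ and $0$, and play returns to $0$. Over one cycle player 1 expects $(a+\frac12)(b-\rho)$. In the only stationary average equilibrium both players mix uniformly, and his discounted reward from state $0$ tends to $-1/4$. Yet he secures $0$ by playing with mean $-\frac12$.

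Such a player has to be paid a bonus. We find the bonuses by giving each player his own discount rate, determined together with the profile.

Fix $\eta\in(0,1)$. The constants $C,C_0,C_1,c_0$ depend only on the game. Constants in $O(\cdot)$ may also depend on $\eta$ and on the curve chosen below. We write $\mathrm{sp}(f)=\max f-\min f$. When player $i$ uses a pure or mixed action $a$ in state $s$ and the others follow $x$, his expected reward is denoted by $r^i_x(s,a)$, and the expectation of $f$ at the next state by $p^i_x(s,a)f$.

**Lemma 2.1** *There is $c_0>0$ such that, under any profile and from any state, a given state $s^*$ is among $s_0,\dots,s_{N-1}$ with probability at least $c_0$. Its expected hitting time is therefore at most $N/c_0$.*

PROOF: Start with the set $\{s^*\}$. Repeatedly add a state from which every action profile enters the current set with positive probability. If this stopped short of $S$, some pure stationary profile would keep the complement closed, contrary to Assumption 1.1. So we may take for $c_0$ the $N$-th power of the least positive transition probability. □

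For $x\in X$ and $\theta\in[0,1]$ put

$$u^i(x,\theta):=\big(I-(1-\theta)(P-P^*)\big)^{-1}\big(r^i(x)-g^i(x)\big).$$

By Assumption 1.1, $P^*$, $H$, $g^i$ and $u^i$ are rational functions, continuous on their compact domains. We have $P^*u^i=0$ and $u^i(x,0)=h^i(x)$. For $\theta>0$, the reward of $x$ at discount factor $1-\theta$ is $g^i(x)/\theta+u^i(x,\theta)$. Define also the *local minmax value*

$$b^i(x):=\min_{y\in X,\ \|y-x\|\le\eta}\ \max_{z}\ g^i(z,y^{-i}),$$

where $z$ ranges over the stationary strategies of player $i$. This function is continuous and semialgebraic.

**Lemma 2.2** *For each $\delta\in(0,1)$ there are $x\in X$ and rates $\theta^i\in[\delta,\delta^{9/10}]$ such that, for every $i$,*

*(i) $x^i$ is optimal against $x^{-i}$ from every state, at discount factor $1-\theta^i$;*

*(ii) $\theta^i$ is the point of $[\delta,\delta^{9/10}]$ nearest to $(g^i(x)-b^i(x))/\eta$.*

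PROOF: The stationary best replies in (i) form a nonempty product of faces of simplices, and this correspondence has a closed graph. The map in (ii) is continuous. Apply Kakutani's theorem on $X\times[\delta,\delta^{9/10}]^J$. □

With $u^i=u^i(x,\theta^i)$, part (i) gives

$$r^i_x(s,a)+(1-\theta^i)\,p^i_x(s,a)u^i-u^i(s)\le g^i(x),\quad\text{with equality for }a=x^i(s). \tag{2}$$

As in [2], we use two facts from real algebraic geometry [5]. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A bounded semialgebraic function of $\delta$ is, for small $\delta>0$, a convergent power series in $\delta^{1/m}$ for some integer $m\ge1$.

Select $(x,\theta)$ in Lemma 2.2 in this way and put $\psi^i:=H(x)u^i$. Take one $m$ for all of $x,\theta^i,u^i,\psi^i,g^i(x)$, and change the parameter by

$$\delta=w^{-1-\beta},\qquad \beta:=\frac1{30m}.$$

From now on we write $x(w),\theta^i(w),u^i_w,\psi^i_w,g^i(w)$, always for large $w$. Termwise differentiation shows that each of these functions $f$ satisfies

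$$|f(w)-f(\infty)|+w|f'(w)|+w^2|f''(w)|=O(w^{-2\beta}). \tag{3}$$

Moreover,

$$w^{-1-\beta}\le\theta^i(w)\le w^{-9/10}. \tag{4}$$

Let $\bar x:=x(\infty)$ and $h^i:=h^i(\bar x)=u^i_\infty$. Subtracting a constant from $r^i$ does not change $\Delta^i_\lambda$, so we assume $g^i(\bar x)=0$. Then each of $f=\theta^i$ and $f=g^i$ is either identically zero or asymptotic to a nonzero multiple of a negative power of $w$, and $w|f'|=O(|f|)$.

For $y\in X$ define the *advantage*

$$D^i_y(s,a):=r^i_y(s,a)+p^i_y(s,a)h^i-h^i(s).$$

Passing to the limit in (2), we obtain

$$D^i_{\bar x}(s,a)\le0,\quad\text{with equality for }a=\bar x^i(s). \tag{5}$$

Hence deviations from $\bar x$ gain a bounded amount, and $\bar x$ is an average equilibrium.

Let $J_1$ be the set of players $i$ for whom there are a state $s$ and a profile $y$ with $\|y-\bar x\|\le2\eta$ and $\max_aD^i_y(s,a)<0$. For such $i$, let $y_i$ be the profile equal to $y$ at $s$ and to $\bar x$ elsewhere. By (5) and Lemma 2.1 there is $\kappa>0$ such that, if the others follow $y_i$ for $N$ stages, then

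$$E\Big[\sum_{t<N}r^i(s_t,a_t)+h^i(s_N)-h^i(s_0)\Big]\le-\kappa \tag{6}$$

for every initial state and every strategy of player $i$.

**Proposition 2.1** *The remaining players split into sets $J_2$ and $J_3$ such that, for large $w$,*

$$g^i(w)\ge\eta\theta^i(w),\quad \theta^i(w)\ge w^{-1+2\beta},\quad \mathrm{sp}(u^i_w-h^i)\le C_1g^i(w)/\eta\qquad(i\in J_2), \tag{7}$$

$$-C\theta^i(w)\le g^i(w)\le\eta\theta^i(w),\quad \theta^i(w)=O(w^{-1-\beta})\qquad(i\in J_3). \tag{8}$$

PROOF: Let $i\notin J_1$. Against any $y$ within $2\eta$ of $\bar x$, he has an action of nonnegative advantage in every state. His average reward is the stationary mean of his advantage, so he can obtain at least $0$ against $y$. Against $\bar x$ he can obtain at most $0$. Thus $b^i(x(w))=0$ as soon as $\|x(w)-\bar x\|\le\eta$.

In each state choose an action $a$ with $D^i_{x(w)}(s,a)\ge0$, and subtract this inequality from (2). For $d=u^i_w-h^i$ we get

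$$p^i_{x(w)}(s,a)d-d(s)\le g^i(w)+C\theta^i(w).$$

Taking the stationary mean shows that the right side is nonnegative. Running the chain until it hits a maximizer of $d$ gives $\mathrm{sp}(d)\le(g^i+C\theta^i)N/c_0$.

Put $i$ in $J_2$ if $\theta^i/\delta\to\infty$. Then $\theta^i>\delta$, so Lemma 2.2(ii) gives $g^i\ge\eta\theta^i$, and the span bound follows. Also $\theta^i$ is at least a constant multiple of $\delta^{1-1/m}$, which gives the middle inequality in (7).

Otherwise $\theta^i=O(\delta)$, and we put $i$ in $J_3$. Then $\theta^i<\delta^{9/10}$, so Lemma 2.2(ii) gives $g^i\le\eta\theta^i$. □

The players in $J_1$ can be fined at little cost to anyone. Those in $J_2$ receive a bonus $g^i(w)$ with a divergent sum, which can be withheld. Those in $J_3$ will be controlled by moving along the curve.

## 3. THE ALGORITHM FOR EQUILIBRIUM PLAY

Define the *score* of an action of player $i$ by

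$$\xi^i_w(s,a):=p^i_{x(w)}(s,a)\psi^i_w-\big(P(x(w))\psi^i_w\big)(s).$$

It has mean zero under $x^i(w)$. The vector $\psi^i_w$ tends to $H(\bar x)^2r^i(\bar x)$. Up to sign, this is the Laurent coefficient produced by the second nested program of [1]. We use it to monitor a player, whereas [1] uses that program to select his actions.

Let $C_0\ge1$ bound every $\mathrm{sp}(\psi^i_w)$, so that $|\xi^i_w|\le C_0$. Put $L:=\lceil(C_0+C_1)/\eta\rceil+2$. The last parameter is a large number $W$. No constant in $O(\cdot)$ depends on $W$, on $\lambda$, on the history or on the deviation.

The players keep a *clock* $w_t\ge W$, which starts at $W$, and play in rounds. The clock is adapted from Mertens and Neyman [10]; separate discount rates for the players were combined with their method in [17]. Test periods followed by penalties are in the spirit of Radner [14].

**Algorithm:**

1. Let $w$ be the clock at the start of the round. Set $\ell:=\lceil\sqrt w\rceil$ and, for $i\in J_2$, $M^i:=\lceil4C_0\ell\,\theta^i(w)/g^i(w)\rceil$.

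2. *Test period.* For $\ell$ stages play $x(w_t)$. After each stage compute the scores $\xi^i_t:=\xi^i_{w_t}(s_t,a^i_t)$ and set
$$w_{t+1}:=\max\Big\{W,\ w_t+1+\frac1{3\eta}\sum_{j\in J_3}\xi^j_t\Big\}.$$
For $i\in J_1\cup J_2$ maintain the *alarm*
$$q^i:=\frac{w^{-3}}2\Big[\prod_t\big(1+\xi^i_t/\sqrt\ell\big)+\prod_t\big(1-\xi^i_t/\sqrt\ell\big)\Big].$$
The products run over the completed stages of this test period. Freeze $q^i$ the first time it is at least $1$.

3. *Fines.* For each $i\in J_1$ with $q^i\ge1$, in a fixed order, play $y_i$ for $N$ stages.

4. *Pauses.* For each $i\in J_2$, in a fixed order, make $\lfloor M^iq^i\rfloor$ pauses. A pause consists of $L$ stages of $\bar x$.

5. Return to Step 1.

During Steps 3 and 4 the clock advances by one per stage. We call these stages *penalty stages* of the player concerned.

The algorithm defines a profile $\sigma$ after every history. A player *conforms* if he follows $\sigma$. The clock moves by at most $\Lambda:=1+|J|C_0/(3\eta)$ per stage. For large $W$ we have $C_0/\sqrt\ell\le1/2$, so $0<q^i<2$. By (7), $M^i=O(\ell)$. Hence a round lasts $O(\ell)$ stages, and $w_t=w+O(\sqrt w)$ throughout it.

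**Lemma 3.1** *The following hold for large $W$.*

*(i) If player $j$ conforms, his scores are martingale differences and his alarm is a martingale, whatever the others do. The expected number of his penalty stages in a round, seen from its start, is $O(\ell w^{-3})$.*

*(ii) If $i\in J_1\cup J_2$ and $|\sum_t\xi^i_t|>\ell^{2/3}$ over a test period, then $q^i\ge1$ at its end.*

*(iii) If all players of $J_3$ conform after some history, then from that history on $E\sum_tw_t^{-1-2\beta}=O(W^{-2\beta})$, and the expected number of stages with $w_t\le W+\Lambda$ is $O(1)$.*

PROOF: Given the past, a score depends only on the player's own action, and it has mean zero if he conforms. His final alarm therefore has mean $w^{-3}$. He has at most $Nq^j$ penalty stages if $j\in J_1$, at most $LM^jq^j$ if $j\in J_2$, and none if $j\in J_3$. This proves (i).

For (ii), use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. One of the two full products is at least $\exp(\ell^{1/6}-C_0^2)$, which exceeds $2w^3$.

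For (iii), $w_t$ is at least $W+t$ plus a martingale with bounded increments. By the Azuma–Hoeffding inequality, $\Pr(w_t<W+t/2)\le e^{-ct}$ with $c>0$ independent of $W$. Summing over $t$ gives both estimates. □

## 4. THE BIAS EQUILIBRIUM

Fix a player $i$ and drop his index. All other players conform. We write $r_t$ for his reward and $E_t$ for expectation given the history at stage $t$. Put

$$\tilde u_w:=u_w+(\theta(w)-\rho)P(x(w))\psi_w,\qquad F(w):=\sum_{t\ge0}\lambda^tg(w+t).$$

Then $\tilde u_w=h+O(w^{-2\beta}+\rho)$. By (3) and the power behaviour of $g$,

$$F(w)=g(w)+\lambda F(w+1),\qquad F'(w)=O(|g(w)|),\qquad F''(w)=O(w^{-1-2\beta}). \tag{9}$$

Since $g(\infty)=0$, we also have $\rho F(w)\to0$ as $\lambda\uparrow1$, uniformly in $w\ge W$.

**Lemma 4.1** *At each test stage,*

$$E_t\big[r_t+\lambda\tilde u_{w_{t+1}}(s_{t+1})-\tilde u_{w_t}(s_t)\big]\le g(w_t)+(\theta(w_t)-\rho)E_t\xi_t+O(w_t^{-1-2\beta}+\rho^2),$$

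*with equality if player $i$ conforms.*

PROOF: By (3), replacing $w_{t+1}$ with $w_t$ costs $O(w_t^{-1-2\beta})$. Evaluate everything at $w_t$, and let $r$ and $p$ correspond to the action used in the state $s=s_t$. By (2),

$$r+\lambda pu-u(s)\le g+(\theta-\rho)pu.$$

By (1) and $P^*u=0$ we have $u+P\psi=\psi$. Therefore

$$r+\lambda p\tilde u-\tilde u(s)\le g+(\theta-\rho)\big[p\psi-(P\psi)(s)\big]-\rho(\theta-\rho)\,pP\psi.$$

The bracket is the score. The last term is $O(\theta^2+\rho^2)$, and (4) applies. Only (2) was used as an inequality, and it is an equality for the prescribed action. □

We first treat histories at which a round begins.

**Proposition 4.1** *Let $W$ be large enough. If a round begins after $\omega$, in state $s_0$ and with clock $w_0$, then for all $\lambda$ close enough to one*

$$v_\lambda(\sigma|\omega)\ge h(s_0)+F(w_0)-\eta,\qquad \sup_\tau v_\lambda(\tau,\sigma^{-i}|\omega)\le h(s_0)+F(w_0)+4\eta.$$

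PROOF: Put $U_t:=\tilde u_{w_t}(s_t)+F(w_t)$ and $e_t:=r_t+\lambda U_{t+1}-U_t$. By (9), $e_t=O(1)$. Under any strategy of player $i$, his discounted reward equals

$$U_0+E\sum_t\lambda^te_t. \tag{10}$$

Suppose that $i\notin J_3$ or that $i$ conforms. Then $E_tw_{t+1}=w_t+1$ unless $w_t\le W+\Lambda$. Lemma 4.1, (9) and Taylor's formula give, at test stages,

$$E_te_t\le(\theta(w_t)-\rho)E_t\xi_t+O(\zeta_t),\qquad \zeta_t:=w_t^{-1-2\beta}+W^{-2\beta}1_{\{w_t\le W+\Lambda\}}+\rho^2, \tag{11}$$

with equality if $i$ conforms. By Lemma 3.1(iii),

$$E\sum_t\lambda^t\zeta_t=O(W^{-2\beta}+\rho). \tag{12}$$

*Player $i$ conforms.* Then $E_t\xi_t=0$. The penalty stages of a round follow its $\ell$ test stages, so they carry smaller discount weights. Their expected number is $O(\ell w^{-3})$. Their contribution to (10) is thus absorbed by the terms $\lambda^t\zeta_t$ of the test period. The reward is $h(s_0)+F(w_0)+O(W^{-2\beta}+\rho)$, which proves the lower bound.

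*A player $i\in J_1\cup J_2$ deviates.* Put $T:=(\rho^{-1/(1-\beta)}-w_0)/\Lambda$. The rounds that begin at time $T$ or later contribute $O(\lambda^T/\rho)$ to (10), and this tends to zero as $\lambda\uparrow1$.

Consider a round that begins before $T$, with clock $w$, and count time from its start. Then

$$\rho\le w^{-1+\beta}\le w^{-9/10}. \tag{13}$$

Throughout the round, $\lambda^t=1-O(w^{-2/5})\ge1/2$ and $\theta(w_t)=\theta(w)(1+O(w^{-1/2}))$. By (4), (13) and Lemma 3.1(ii),

$$\begin{aligned}\sum_{t<\ell}\lambda^t(\theta(w_t)-\rho)\xi_t&=(\theta(w)-\rho)\sum_{t<\ell}\xi_t+O(\ell w^{-13/10})\\&\le C_0\ell\,(\theta(w)+\rho)\,1_{\{q\ge1\}}+O(\ell w^{-16/15}).\end{aligned} \tag{14}$$

Since $2\beta\le1/15$, the last term is absorbed by the $\zeta_t$ of the test period. So are the penalty stages of the other players. We show that the player's own penalties always contribute a nonpositive amount in expectation, and that they cancel the first term of (14) when $q\ge1$.

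If $i\in J_1$, that term is $O(w^{-2/5})$. By (6) and (9), the expected sum of the $e_t$ over his fine, discounted to the start of the fine, is at most $-\kappa+O(w^{-2\beta})$. This suffices for large $W$.

If $i\in J_2$, then $\rho\le w^{-\beta}\theta(w)$ by (7) and (13). Consider a pause that starts with clock $w'$. By (5) and (9), the expected sum of its $e_t$, discounted to its start, is at most

$$\mathrm{sp}(\tilde u_{w'}-h)-\sum_{k<L}\lambda^kg(w'+k)+O(\rho+w^{-1-2\beta}).$$

By (7) this is at most

$$\Big(\frac{C_0+C_1}\eta-L+O(w^{-\beta})\Big)g(w)\le-g(w).$$

If $q\ge1$, he has at least $M$ pauses. They contribute at most $-Mg(w)/2\le-2C_0\ell\theta(w)$, as required.

Summing over the rounds and using (12), we bound his reward by $U_0+O(W^{-2\beta}+\rho+\lambda^T/\rho)$, uniformly in his strategy.

*A player $i\in J_3$ deviates.* In the definitions of $U_t$ and $e_t$, replace $F$ with

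$$\Phi(w):=3\eta\Big(1+\rho w+\int_w^\infty\theta(z)\,dz\Big).$$

The integral is $O(w^{-\beta})$ by (8). Since $\Phi(w_t)$ grows at most linearly in $t$, (10) remains valid. We have $\Phi\ge3\eta$, $\Phi'=3\eta(\rho-\theta)$ and $\Phi''=O(w^{-2})$.

Let $\rho\le W^{-1-\beta}$. By (4), $\Phi$ is nonincreasing on $[W-\Lambda,W]$, so the maximum in Step 2 can only lower $\Phi(w_{t+1})$. The scores of the other players have mean zero. At a test stage we therefore get

$$\begin{aligned}E_t\big[\lambda\Phi(w_{t+1})-\Phi(w_t)\big]&\le3\eta(\rho-\theta(w_t))\Big(1+\frac{E_t\xi_t}{3\eta}\Big)-3\eta\rho+O(w_t^{-2})\\&=-3\eta\theta(w_t)-(\theta(w_t)-\rho)E_t\xi_t+O(w_t^{-2}).\end{aligned}$$

Add Lemma 4.1. The scores cancel, and (4) and (8) give, for large $W$,

$$E_te_t\le g(w_t)-3\eta\theta(w_t)+O(w_t^{-1-2\beta}+\rho^2)\le-\eta w_t^{-1-\beta}+O(\rho^2).$$

At penalty stages $e_t\le O(1)$. They all belong to other players, so a round has $O(\ell w^{-3})$ of them in expectation. The negative terms of the preceding test period outweigh them. His reward is thus at most

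$$U_0+O(\rho)=h(s_0)+3\eta+3\eta\rho w_0+O(W^{-\beta}+\rho).$$

By (8), $F(w_0)=O(W^{-\beta})$, and the upper bound follows. □

It remains to treat histories inside a round. There an alarm may be close to $1$, and one player's pauses may be worth a large amount to another. The proof uses the fact that the second player cannot change their expected length by more than a constant.

PROOF OF THEOREM 1.1: Fix a history $\omega$, with state $s_0$ and clock $w$. Suppose that $k\ge0$ test stages remain in the current round, and let $\nu=O(\sqrt w)$ be the time at which the next round begins. Only finitely many histories can occur at time $\nu$, so Proposition 4.1 applies to all of them when $\lambda$ is close to one. Put

$$Q:=E\Big[\sum_{t<\nu}r_t+h(s_\nu)\Big]+EF(w_\nu).$$

Recall that $\rho F\to0$. Hence any strategy of player $i$ yields at most its value of $Q$ plus $4\eta+o(1)$, and conforming yields at least its value of $Q$ minus $\eta+o(1)$. Here $o(1)$ tends to zero as $\lambda\uparrow1$, uniformly in the strategy. We compare the two parts of $Q$ across strategies.

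At a test stage, (2), (3) and (4) give

$$E_t\big[r_t+u_{w_{t+1}}(s_{t+1})-u_{w_t}(s_t)\big]\le g(w)+O(w^{-1/2-2\beta}),$$

with equality if he conforms. In a pause (5) applies. Fines occupy at most $|J|N$ stages, in which the prescribed profile is within $2\eta$ of $\bar x$, so (5) holds there up to $C\eta$. Summing, and replacing $u$ with $h$ at both ends of the test stages, we get

$$E\Big[\sum_{t<\nu}r_t+h(s_\nu)\Big]\le h(s_0)+kg(w)+C\eta+O(w^{-2\beta}). \tag{15}$$

If he conforms, the reverse inequality holds with $-C\eta$ in place of $C\eta$.

For the second part, (9) gives

$$EF(w_\nu)=F(w)+F'(w)\,E(w_\nu-w)+O(w^{-2\beta}). \tag{16}$$

If $i\in J_3$, the middle term is $O(w^{-1/2})$ by (8). Otherwise Lemma 3.1(iii) gives $E(w_\nu-w)=E\nu+O(1)$. If $k=0$, then $\nu$ is already determined. If $k>0$, then in terms of the final alarms

$$E\nu=k+L\sum_{j\in J_2}M^jEq^j+O(1).$$

For $j\ne i$, Lemma 3.1(i) shows that $Eq^j$ is the present value of that alarm, whatever player $i$ does. The term $j=i$, if there is one, contributes

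$$O(g(w)M^i)=O(\ell\theta(w)+g(w))=O(w^{-2\beta})$$

to (16). The $O(1)$ terms contribute $O(|g(w)|)=O(w^{-2\beta})$. In every case $EF(w_\nu)$ is independent of his strategy up to $O(w^{-2\beta})$.

Together with (15), this gives

$$\limsup_{\lambda\uparrow1}\Delta^i_\lambda(\sigma|\omega)\le(2C+5)\eta+O(W^{-2\beta})$$

for all $i$ and $\omega$. All prescribed mixed actions are within $2\eta+O(W^{-2\beta})$ of $\bar x$. Since $C$ depends only on the game, we choose first $\eta$ small and then $W$ large. □

**Remark 4.1** The same profile is a weakly overtaking $\varepsilon$-equilibrium. Let $d_n$ be the expected gain of a deviation over the first $n$ stages after any history. Its discounted gain is $\rho\sum_{n\ge1}\lambda^{n-1}d_n$, so $\liminf_nd_n\le\varepsilon$.

## 5. THE N-DISCOUNT EQUILIBRIUM

The game for Theorem 1.2 is an ergodic relative of the Bad Match of Thuijsman and Vrieze [18]. Its states are $0,+,-$. In state $0$ the players choose $a,b\in\{-1,1\}$, and player 2 pays $ab-b$ to player 1. The next state is the sign of $b$ with probability $3/4$, and the other sign otherwise. In state $\pm$ player 2 pays $\pm2$, and play returns to $0$. Assumption 1.1 holds.

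PROOF OF THEOREM 1.2: Start from a history that ends in state $0$. Let $\alpha_k$ be the conditional mean of the action of player 1 in cycle $k$, and let $b_k$ be the action of player 2. The reward of player 1 is

$$\sum_{k\ge0}\lambda^{2k}E\big[b_k(\alpha_k-\rho)\big]. \tag{17}$$

He secures $0$ with $\alpha_k=\rho$. Hence, for any profile $\sigma$, the strategy $\sigma^1$ yields at least $-\Delta^1_\lambda-\Delta^2_\lambda$ against every strategy of player 2.

(i) It suffices to exclude $n=0$. Suppose that $\alpha_k\ne0$ at a history that has positive probability when player 2 mixes uniformly. Let him play $-\mathrm{sign}\,\alpha_k$ there and uniformly elsewhere. Then (17) has a negative limit. If there is no such history, let him always play $1$. Then (17) equals $-1/(1+\lambda)$. In both cases $\Delta^1_\lambda+\Delta^2_\lambda$ does not tend to zero.

(ii) For a Markov strategy the $\alpha_k$ are constants, and the best reply holds player 1 to $-\sum_k\lambda^{2k}|\alpha_k-\rho|$. If $\sum_k|\alpha_k|=\infty$, this tends to $-\infty$ by Fatou's lemma. Otherwise, for every $K$,

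$$\liminf_{\lambda\uparrow1}\sum_k\lambda^{2k}|\alpha_k-\rho|\ge\frac12-\sum_{k\ge K}|\alpha_k|.$$

So a Markov bias $\varepsilon$-equilibrium requires $2\varepsilon\ge1/2$.

(iii) Suppose that $\sigma$ and $\lambda_0$ exist. Let $\tau$ play $-\mathrm{sign}\,\alpha_k$ with probability $3/4$, where $\mathrm{sign}\,0=1$. Let player 2 use $\tau$ for finitely many cycles and then mix uniformly. Letting $\lambda\uparrow1$ in (17) shows that $\sum_kE|\alpha_k|\le4\varepsilon$ under $(\sigma^1,\tau)$.

Consequently, for each $K$ there is a history after which the expected sum of $|\alpha_k|$ over the next $K$ cycles is at most $4^{-K}/K$. After this history let player 2 play $1$ for $K$ cycles and then mix uniformly. Since $\tau$ gives each action probability at least $1/4$, the same expected sum is now at most $1/K$. At $\lambda=\lambda_0$, (17) gives

$$-2\varepsilon\le\frac1K-\frac{1-\lambda_0^{2K}}{1+\lambda_0}.$$

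Letting $K\to\infty$ we find $\varepsilon>1/4$, a contradiction. □

By (iii), for $\varepsilon<1/4$ this game has no subgame perfect bias $\varepsilon$-equilibrium with finite memory, that is, with finitely many distinct continuation profiles. Such a profile would have a common threshold $\lambda_0$ for any error strictly between $\varepsilon$ and $1/4$.

**Remark 5.1** Assumption 1.1 cannot simply be dropped from Theorem 1.1. In the Big Match [4], apply the argument of (i) to the probability of the absorbing action. It shows that $\Delta^1_\lambda+\Delta^2_\lambda$ is of order $1/\rho$ for every profile.

## 6. CONCLUSIONS

We have determined how far the hierarchy of sensitive criteria extends to finite completely ergodic games with observed actions. The bias level can be reached within any $\varepsilon>0$, for any number of players and after every history. In general it cannot be reached exactly, so higher levels cannot be reached either. We do not know whether Theorem 1.1 holds for unichain games with transient states, where Lemma 2.1 fails. The case of a Borel state space, where the semialgebraic curve of Section 2 is not available, is also left open.
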